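# Posterior consistency for semi-parametric regression with proportionally many regressors

Claude

*Autonomous unpublished manuscript*

We study the linear model with an unknown error density when the number $p$ of regressors is proportional to the sample size $n$. The design is arbitrary and the coefficients have a flat or diffuse prior. We ask how large $p/n$ may be if the Kullback–Leibler condition alone is to make the posterior of the error density weakly consistent. For symmetric errors with finite variance and a characteristic function without zeros, the critical ratio is $2/3$. It falls to $1/2$ if symmetry is dropped, and to $0$ if the characteristic function may vanish. It rises to $1$ for a class containing the normal, Laplace, logistic and finite-variance Student densities. Counterexamples show that all four values are exact. Under symmetry and finite variance, well-determined coefficients have a consistent posterior at every ratio below $1$, even when the error density is not identifiable.

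*Keywords:* characteristic function; exponentially consistent test; incidental parameters; linear forms; linear regression; posterior consistency; residuals

## 1. Introduction

We observe

$$Y=X\beta+\epsilon, \tag{1.1}$$

where $X=X_n$ is a non-random $n\times p$ matrix of rank $p=p_n<n$, and $\epsilon$ consists of the first $n$ terms of an independent and identically distributed (i.i.d.) sequence with density $f$. The density has a prior $\tilde\Pi$ not depending on $n$, and $\beta$ has an independent prior. The true values are $f_0$ and $\beta_0=\beta_{0,n}$. We call the posterior weakly consistent at $f_0$ if $\Pi(f\in\mathcal U\mid Y)\to1$ almost surely (a.s.) for every weak neighbourhood $\mathcal U$ of $f_0$. Put

$$\kappa=\limsup_{n\to\infty}p_n/n .$$

Amewou-Atisso *et al.* (2003) proved consistency for symmetric errors, an intercept and one bounded covariate. They remarked that further covariates can be accommodated, and that without symmetry one can work with differences of observations. Their method divides the parameter space into quadrants and localizes $\beta$ near $\beta_0$. Both steps cost a factor exponential in $p$, which cannot be ignored when $\kappa>0$. In that range the fitted values are inconsistent, and the empirical distribution of the residuals need not converge to the error distribution. The posterior, however, integrates $\beta$ out instead of estimating it. How many regressors can it tolerate, and does symmetry matter?

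The answer is given in the following table, where $\phi_0$ is the characteristic function of $f_0$. Consistency is asserted for every design and every prior having $f_0$ in its Kullback–Leibler support. Failure means failure for some density in the class, some design and some such prior.

| Class of true densities | Consistent if | Can fail if |
|---|---|---|
| Symmetric | $\kappa=0$ | $\kappa>0$ |
| Unique median zero, finite variance, $\phi_0$ without zeros | $\kappa<1/2$ | $\kappa=1/2$ |
| Symmetric, finite variance, $\phi_0$ without zeros | $\kappa<2/3$ | $\kappa=2/3$ |
| Symmetric and determined by its moments, or a normal scale mixture with a moment of order above two | $\kappa<1$ | $\kappa=1$ |

No finite number of additional moments improves the value $2/3$, whereas finiteness of all moments raises it to $1$.

The Bayesian results known to us for an unknown error density require the effective dimension to be $o(n)$. Chae *et al.* (2019a) prove a Bernstein–von Mises theorem for fixed $p$. Chae *et al.* (2019b) and Lee *et al.* (2021) treat normal mixture priors with $s$ non-zero coefficients, where $s\log p=o(n)$. In the proportional range, Sáenz and Sur (2026) study posteriors for parametric likelihoods. Shenoy and Weinstein (2026) and Fan *et al.* (2026) estimate the distribution of the coefficients rather than that of the errors.

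On the frequentist side the problem goes back to Neyman and Scott (1948). The distortion of residuals by many regressors is analysed by Bickel and Freedman (1983) and Mammen (1996). El Karoui and Purdom (2018) propose a deconvolution for Gaussian and elliptical random designs, and stress its dependence on the design. Low-order cumulants can be estimated for general designs (Anscombe 1961; McCullagh and Pregibon 1987). For a fixed finite system of linear forms, identifiability is a classical subject; see Kotlarski (1967), Rao (1971), Kagan *et al.* (1973), Székely and Rao (2000) and Belomestny (2003). From it we borrow the elimination of non-proportional forms, and Linnik's use of Mellin transforms and log-periodic functions. Here the system changes arbitrarily with $n$ and is observed only once. The tests must also have exponentially small errors against alternatives that have no moments.

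Section 2 adapts the theorem of Schwartz (1965) to tests based on residuals. Section 3 reduces the existence of such tests to the separation of two fixed distributions. In Section 4 we prove this separation and obtain the main result, Theorem 4.1. Regression coefficients are treated in Section 5 and the counterexamples in Section 6. Section 7 covers particular priors and random designs.

We do not obtain rates, and we do not settle the case of infinite variance with $\kappa>0$. For Cauchy errors we prove only that consistency holds when $\kappa=0$ and can fail when $\kappa=2/3$.

## 2. Consistency through invariant tests

Let $\mathcal M$ be the set of distributions on $\mathbb R$ having $0$ as a median, and $\mathcal S$ the set of those symmetric about $0$. Both are weakly closed. Throughout, $\mathcal C$ is one of these two sets, $\tilde\Pi$ is carried by densities in $\mathcal C$, and the true distribution $F_0$ belongs to $\mathcal C$. When $\mathcal C=\mathcal M$ we assume that $0$ is the only median of $F_0$. We identify a density with its distribution, and write $\mathrm E_F$ and $\Pr_F$ when the errors have distribution $F$.

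Let $V$ be the column space of $X$ and $P$ the orthogonal projection onto $V^\perp$. The residual vector is $R=PY=P\epsilon$. Put $K(f,g)=\int f\log(f/g)$.

**Assumption A.** *For every $\delta>0$, $\tilde\Pi\{f:K(f_0,f)<\delta\}>0$.*

**Assumption B.** *The prior for $\beta$ has a possibly improper density proportional to $w_n$, where $0\le w_n\le1$. There are $L_n\in(0,\infty]$ such that a.s. $\|\epsilon\|\le L_n$ for all large $n$, and*

$$\inf\{w_n(\beta):\|X(\beta-\beta_0)\|\le2L_n\}=\mathrm e^{-o(n)}.$$

**Remark 2.1.** The flat prior always satisfies Assumption B. If $f_0$ has finite variance, $L_n$ may be a multiple of $\sqrt n$. The prior $N(0,g_n(X^{\mathsf T}X)^{-1})$ then qualifies when $g_n\to\infty$ and $\|X\beta_0\|^2=o(ng_n)$. So does $N(0,I)$ when $\|\beta_0\|^2=o(n)$ and the least eigenvalue of $X^{\mathsf T}X$ tends to infinity.

**Definition 2.1.** *A test $\Phi_n$ is* invariant *if $\Phi_n(y+v)=\Phi_n(y)$ for all $v\in V$. A set $\mathcal A$ of distributions is* testable *if there are invariant tests and $c>0$ such that, for large $n$,*

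$$\mathrm E_{F_0}\Phi_n\le \mathrm e^{-cn},\qquad \sup_{F\in\mathcal A}\mathrm E_F(1-\Phi_n)\le \mathrm e^{-cn}.$$

A finite union of testable sets is testable.

**Theorem 2.1.** *Let Assumptions A and B hold, and let $\mathcal W_n$ be measurable sets of pairs $(f,e)$ with $e\in\mathbb R^n$. Suppose there are invariant tests and $c>0$ such that, for large $n$,*

$$\mathrm E_{f_0}\Phi_n\le \mathrm e^{-cn},\qquad \sup_{f\in\mathcal C}\mathrm E_f\big[(1-\Phi_n)I\{(f,\epsilon)\in\mathcal W_n\}\big]\le \mathrm e^{-cn}. \tag{2.1}$$

*Then $\Pi\{(f,Y-X\beta)\in\mathcal W_n\mid Y\}\to0$ a.s. In particular, the posterior probability of a measurable testable set tends to zero a.s.*

The proof is in the Appendix. It combines Schwartz's argument with the fact that integration against a flat prior gives the likelihood of the residuals (compare Harville 1974). Since $\beta$ is never localized, no factor exponential in $p$ appears.

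## 3. Construction of tests

For $e,e'\in\mathbb R^n$, define

$$d_V(e,e')=\inf_{v\in V}\frac1n\sum_{i=1}^n\min(1,|e_i-e_i'-v_i|).$$

This is a bounded continuous pseudo-metric. Let $\mathcal H_n$ be the set of functions $h$ with $|h(e)-h(e')|\le d_V(e,e')$. Such functions are invariant. Put

$$D_n(F,G)=\sup_{h\in\mathcal H_n}(\mathrm E_Fh-\mathrm E_Gh)=\min \mathrm E\,d_V(\epsilon,\epsilon'), \tag{3.1}$$

where the minimum is over couplings of $F^n$ and $G^n$. The equality is Kantorovich duality (Villani 2009, Theorem 5.10). The link between distances of this kind and concentration is due to Marton (1986).

Let $\rho(F,G)$ be the least value of $\mathrm E\min(1,|\xi-\xi'|)$ over couplings of $F$ and $G$. It metrizes weak convergence, and $D_n\le\rho$.

We use two concentration inequalities besides Hoeffding's. If changing one coordinate changes $h$ by at most $1/n$, as is the case for $h\in\mathcal H_n$, then (McDiarmid 1989)

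$$\Pr\nolimits_F(|h-\mathrm E_Fh|\ge t)\le2\mathrm e^{-2nt^2}. \tag{3.2}$$

If the $\xi_i$ are independent, centred and bounded by $1$, and the $n\times n$ matrix $A$ has operator norm at most $a$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives, with a universal $c_0>0$,

$$\Pr(|\xi^{\mathsf T}A\xi-\mathrm E\xi^{\mathsf T}A\xi|>tn)\le2\exp\{-c_0n\min(t^2/a^2,t/a)\}. \tag{3.3}$$

For $S\subset\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto $\{u\in V^\perp:u_i=0\text{ for }i\in S\}$. Then $P-P_S$ is a projection of rank at most $|S|$. Moreover,

$$d_V(e,e')<\delta\quad\Longrightarrow\quad\|P_S(e-e')\|^2\le\delta n\ \text{ for some }S\text{ with }|S|\le\delta n. \tag{3.4}$$

To see this, take a nearly optimal $v$ and let $S=\{i:|e_i-e_i'-v_i|>1\}$. For $\delta\le1/2$ there are at most $\mathrm e^{nH(\delta)}$ sets with $|S|\le\delta n$, where the binary entropy $H(\delta)$ tends to $0$ with $\delta$.

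We first dispose of widely spread alternatives. Write $\sigma_T^2(F)=\int\min(y^2,T^2)\,\mathrm dF(y)$.

**Lemma 3.1.** *Let $\gamma,C>0$ and $M=4(4C+2)/\gamma$. For every $T$ there is $c>0$ with the following property. If $Q$ is an orthogonal projection of rank at least $\gamma n$, and $F\in\mathcal M$ has $\sigma_T^2(F)>M$, then*

$$\Pr\nolimits_F(\|Q\epsilon\|^2\le Cn)\le2\mathrm e^{-cn}.$$

**Proof.** Let $\zeta$ be the difference of two independent copies of $\epsilon$. The square of the probability is at most $\Pr(\|Q\zeta\|^2\le4Cn)$. Since $0$ is a median, $\Pr(|\zeta_1|>x)\ge\frac12\Pr(|\epsilon_1|>x)$. Hence $b_i=\min(|\zeta_i|,T)$ has $\mathrm Eb_i^2>M/2$.

Write $\zeta=As$, where $A=\operatorname{diag}(|\zeta_i|)$ and $s$ is an independent vector of random signs. Put $B=\operatorname{diag}(b_i)$. Obtain $\Sigma$ from $AQA$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,T^2)$. Then $\|Q\zeta\|^2\ge s^{\mathsf T}\Sigma s$.

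The eigenvalues of $AQA$ are those of $QA^2Q$. Taken in order, they dominate those of $QB^2Q$, which are at most $T^2$. Therefore

$$\operatorname{tr}\Sigma\ge\operatorname{tr}(QB^2Q)=\sum_iQ_{ii}b_i^2 .$$

The last sum has mean above $\gamma Mn/2$. By Hoeffding's inequality it is at least $\gamma Mn/4=(4C+2)n$ outside an event of exponentially small probability. Now apply (3.3) conditionally on $A$, with $a=T^2$ and $t=1$. This gives $\Pr(\|Q\zeta\|^2\le4Cn)\le3\mathrm e^{-2cn}$, with $c$ depending only on $C$ and $T$. □

**Lemma 3.2.** *If $\kappa<1$ and $F_0$ has finite variance, there is $M$ such that $\{F\in\mathcal M:\sigma_T^2(F)>M\}$ is testable for every $T$.*

**Proof.** Let $\sigma^2=\int y^2\,\mathrm dF_0$ and choose $\gamma>0$ with $\kappa<1-2\gamma$. Take $M$ and $c$ from Lemma 3.1 with $C=(\sigma+2)^2$. Choose $0<\delta\le\gamma$ with $H(\delta)<c/2$.

Let $h(e)$ be the $d_V$-distance from $e$ to the ball $\{\|e'\|\le(\sigma+1)\sqrt n\}$, and reject when $h\ge\delta$. By the law of large numbers $\mathrm E_{F_0}h\to0$, so (3.2) bounds the type I error.

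If the test accepts, (3.4) gives $\|P_S\epsilon\|^2\le Cn$ for some $S$ with $|S|\le\delta n$. For large $n$ each such $P_S$ has rank at least $\gamma n$. The type II error is thus at most $2\mathrm e^{nH(\delta)-cn}$. □

**Proposition 3.1.** *Let $\kappa<1$ and let $F_0$ have finite variance. Suppose that*

$$\liminf_{n\to\infty}D_n(F_1,F_0)>0\quad\text{for every }F_1\in\mathcal C\setminus\{F_0\}\text{ with finite variance}. \tag{3.5}$$

*Then $\mathcal C\setminus\mathcal U$ is testable for every weak neighbourhood $\mathcal U$ of $F_0$.*

**Proof.** Take $\mathcal U$ open and $M$ as in Lemma 3.2. The set $\mathcal K=\{F\in\mathcal C\setminus\mathcal U:\int y^2\,\mathrm dF\le M\}$ is weakly compact. For $F_1\in\mathcal K$ there are $\delta>0$ and $h_n\in\mathcal H_n$ with $\mathrm E_{F_1}h_n-\mathrm E_{F_0}h_n\ge3\delta$ for large $n$. Rejecting when $h_n>\mathrm E_{F_0}h_n+\delta$ shows, by (3.2), that the ball $\{F:\rho(F,F_1)<\delta\}$ is testable. Cover $\mathcal K$ by finitely many such balls, with union $\mathcal O$.

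For some $T$, every $F\in\mathcal C\setminus(\mathcal U\cup\mathcal O)$ has $\sigma_T^2(F)>M$. Otherwise this closed set contains $F^{(T)}$ with $\sigma_T^2(F^{(T)})\le M$ for $T=1,2,\dots$. That sequence is tight, and a limit point has $\sigma_t^2\le M$ for all $t$. The limit point therefore lies in $\mathcal K\setminus\mathcal O$, which is empty. Lemma 3.2 completes the proof. □

When $\kappa=0$, no condition on $F_0$ is needed.

**Proposition 3.2.** *If $\kappa=0$, then $\mathcal C\setminus\mathcal U$ is testable for every weak neighbourhood $\mathcal U$ of $F_0$.*

This rests on a standard empirical process bound and is proved in the Appendix.

## 4. Separation of error distributions

It remains to verify (3.5). We need one probabilistic and one geometric lemma.

**Lemma 4.1.** *Let $F_0$ and $F_1$ have mean zero and finite variance, and let $D_n(F_1,F_0)\to0$ along a subsequence. Along it there are couplings of $\epsilon\sim F_0^n$ and $\epsilon'\sim F_1^n$ with*

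$$\mathrm E\|P(\epsilon-\epsilon')\|^2=o(n).$$

**Proof.** Use the optimal couplings in (3.1). By (3.4) there are $\delta_n\to0$ such that, with probability tending to one, $\|P_S(\epsilon-\epsilon')\|^2\le\delta_nn$ for some $S$ with $|S|\le\delta_nn$. We claim that

$$\max_{|S|\le\delta_nn}n^{-1}\|(P-P_S)\epsilon\|^2\to0\quad\text{in probability}.$$

Given $\eta>0$, write $\epsilon_i=\xi_i+\zeta_i$, where $\xi_i$ is a centred truncation of $\epsilon_i$ and $\mathrm E\zeta_i^2<\eta$. Then $\|\zeta\|^2\le\eta n$ with probability tending to one. For each $S$ we have $\mathrm E\|(P-P_S)\xi\|^2\le\delta_nn\,\mathrm E\xi_1^2$. By (3.3), $\|(P-P_S)\xi\|^2>\eta n$ has exponentially small probability, uniformly in $S$. There are only $\mathrm e^{o(n)}$ sets $S$, so the claim follows. It holds for $\epsilon'$ as well.

Thus $n^{-1}\|P(\epsilon-\epsilon')\|^2\to0$ in probability. This variable is at most $2n^{-1}(\|\epsilon\|^2+\|\epsilon'\|^2)$, which is uniformly integrable. □

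Let $\ell_i$ be the $i$th column of $P$. We have $\langle u,\ell_j\rangle=u_j$ for $u\in V^\perp$, and

$$\|\ell_i\|^2=\sum_jP_{ij}^2=P_{ii}\le1,\qquad\sum_iP_{ii}=n-p. \tag{4.1}$$

For non-zero $\ell_i$ and $\ell_j$, let $\angle(i,j)\in[0,\pi/2]$ be the angle between the lines they span. It satisfies the triangle inequality. The next lemma is the source of the value $2/3$.

**Lemma 4.2.** *If $\kappa<2/3$, there is $\theta>0$ such that, for large $n$, at least $\theta n$ indices $i$ have both of these properties:*

(i) $P_{ii}\ge\theta$;

(ii) *at most one $j\ne i$ has $\ell_j\neq0$ and $\angle(i,j)\le\theta$.*

**Proof.** Choose $\gamma>0$ with $n-p\ge(\frac13+3\gamma)n$ for large $n$, and $0<\theta\le\gamma$ with $(3\cos^22\theta)^{-1}\le\frac13+\gamma$. Ignore indices with $\ell_i=0$, and call $i$ crowded if (ii) fails.

Take a maximal set $\mathcal I$ of crowded indices whose mutual angles exceed $2\theta$. Their $\theta$-neighbourhoods are disjoint and have at least three members each, so $|\mathcal I|\le n/3$. Every crowded index is within $2\theta$ of some $i\in\mathcal I$. For $u=\ell_i/\|\ell_i\|$,

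$$1=\sum_j\langle u,\ell_j\rangle^2\ge\cos^22\theta\sum_{j:\angle(i,j)\le2\theta}P_{jj}.$$

The crowded indices therefore contribute at most $(\frac13+\gamma)n$ to the trace of $P$. The others contribute at least $2\gamma n$, so at least $\gamma n$ of them have $P_{ii}\ge\gamma$. □

**Assumption C.** *$F_0$ has finite variance and one of the following holds:*

(C1) *$\mathcal C=\mathcal M$, $\kappa<1/2$, and $\phi_0$ has no real zeros;*

(C2) *$\mathcal C=\mathcal S$, $\kappa<2/3$, and $\phi_0$ has no real zeros;*

(C3) *$\mathcal C=\mathcal S$, $\kappa<1$, all moments of $F_0$ are finite, and either they determine $F_0$ or $\phi_0$ has no real zeros;*

(C4) *$\mathcal C=\mathcal S$, $\kappa<1$, $\int|y|^{2+\eta}\,\mathrm dF_0<\infty$ for some $\eta\in(0,1]$, and $\phi_0(t)\ge\mathrm e^{-Ct^2}$ for some $C$ and all $t$.*

**Proposition 4.1.** *Assumption C implies* (3.5).

**Proof.** Let $F_1\in\mathcal C$ have finite variance and characteristic function $\phi_1$. Suppose that $D_n(F_1,F_0)\to0$ along a subsequence. We must show that $F_1=F_0$. We pass to further subsequences without changing notation.

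Under (C1), first adjoin the constant vector to $V$. This does not increase $D_n$ or change $\kappa$, and it makes $D_n$ insensitive to translation of either distribution. We may therefore centre both at their means. If the centred distributions coincide, so do the original ones, because the median of $F_0$ is unique. Thus in every case both means are zero, and we use the couplings of Lemma 4.1.

*Step 1: choice of a row of $P$.* For some $\theta>0$, there are at least $\theta n$ indices $i$ which satisfy

- $P_{ii}\ge\frac12+\theta$ under (C1),
- both properties of Lemma 4.2 under (C2),
- $P_{ii}\ge\theta$ under (C3) or (C4).

The first and last statements follow from (4.1). Put $\Delta_j=\mathrm E\langle\ell_j,\epsilon-\epsilon'\rangle^2$. Since

$$\sum_i\sum_jP_{ij}^2\Delta_j\le\sum_j\Delta_j=o(n),$$

one of these indices, $i=i_n$, satisfies $\sum_jP_{ij}^2\Delta_j\to0$.

Let $j_0=i$, and list the other indices as $j_1,j_2,\dots$ in decreasing order of $|P_{ij}|$. Then

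$$P_{ij_k}^2\le1/k,\qquad k\ge1. \tag{4.2}$$

By diagonal selection we may assume that $P_{j_kj_l}$ converges for all $k$ and $l$. Put $u_k=\lim P_{ij_k}$ and $N=\{k:u_k\ne0\}$. Then $u_0\geq\theta$ and $\sum_ku_k^2\le u_0\le1$. Also $\Delta_{j_k}\to0$ for each $k\in N$. Write $u^*=\max_k|u_k|$.

Call a sequence of vectors $z$ *admissible* if it is a linear combination, with convergent coefficients, of the $\ell_{j_k}$ for $k$ in a fixed finite subset of $N$. For such $z$ we have $\mathrm E\langle z,\epsilon-\epsilon'\rangle^2\to0$, and hence

$$\prod_{j=1}^n\phi_1(z_j)-\prod_{j=1}^n\phi_0(z_j)\to0. \tag{4.3}$$

*Step 2: a functional equation.* Choose $\tau>0$ so small that on $[-\tau,\tau]$ both characteristic functions are within $\frac12$ of $1$, and their principal logarithms have modulus at most $t^2/(2\tau^2)$. On this interval put

$$\psi=\log\phi_1-\log\phi_0,\qquad g=\psi''.$$

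Then $g$ is continuous and $\psi(0)=\psi'(0)=0$. If $z$ is admissible and $\|z\|\le\tau$, then $|\sum_j\psi(z_j)|\le1$ and the products in (4.3) are bounded away from zero. Consequently $\sum_j\psi(z_j)\to0$.

Now fix an admissible $z$ with $\|z\|\le1$, and put $b_k=\lim z_{j_k}$. Along a subsequence the measures $\mu_n=\sum_jP_{ij}^2\,\delta_{(P_{ij},z_j)}$ on $[-1,1]^2$ converge weakly to a measure $\mu$ of mass $u_0$. By (4.2),

$$\mu=\sum_{k\in N}u_k^2\,\delta_{(u_k,b_k)}+\delta_0\times\nu$$

for some finite measure $\nu$.

For $|s|,|t|\le\tau/2$, the functions $\Psi_n(t)=\sum_j\psi(tP_{ij}+sz_j)$ tend to zero. Their second derivatives $\int g(tx+sy)\,\mathrm d\mu_n(x,y)$ converge uniformly in $t$, because $g$ is uniformly continuous. Taking second differences shows that the limit is zero. Thus

$$\sum_{k\in N}u_k^2\,g(tu_k+sb_k)+\int g(sy)\,\mathrm d\nu(y)=0,\qquad|s|,|t|\le\tau/2. \tag{4.4}$$

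Setting $s=t=0$ gives $g(0)=0$, so the two variances agree. Setting $s=0$ then gives

$$\sum_{k\in N}u_k^2\,g(tu_k)=0,\qquad|t|\le\tau/2. \tag{4.5}$$

*Step 3: $F_1$ has every absolute moment that $F_0$ has.* Suppose $F_0$ has an absolute moment of order $m\ge2$. By Rosenthal's inequality, $\mathrm E|\langle\ell_i,\epsilon\rangle|^m$ is bounded. Along a subsequence, $\langle\ell_i,\epsilon\rangle$ and $\langle\ell_i,\epsilon'\rangle$ therefore have a common weak limit with a finite $m$th absolute moment.

Separating the term $P_{ii}\epsilon_i'$ represents this limit as $u_0\xi+\xi'$, with $\xi\sim F_1$ independent of $\xi'$. By Fubini's theorem, $\mathrm E|\xi|^m<\infty$.

*Step 4: conclusion under* (C4). Apply (4.3) with $z=t\ell_i$, for any real $t$. The second product is at least $\mathrm e^{-Ct^2}$, so $|\phi_1(tu_0)|\ge\mathrm e^{-Ct^2}$. Hence $\phi_1>0$, and $\psi$ extends to a real even function on $\mathbb R$. By Step 3 and the equality of the variances,

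$$|\psi(t)|\le C'\min(t^2,|t|^{2+\eta}).$$

With (4.2) and (4.3), this yields $\sum_k\psi(tu_k)=0$ for all $t$.

The transform $\hat\psi(x)=\int_0^\infty\psi(t)t^{-x-1}\,\mathrm dt$ is analytic for $2<\operatorname{Re}x<2+\eta$. Fubini's theorem gives $\hat\psi(x)\sum_{k\in N}|u_k|^x=0$. The sum is positive for real $x$. Hence $\hat\psi\equiv0$, so $\psi\equiv0$ and $F_1=F_0$.

*Step 5: under* (C2) *or* (C3), *$g$ is infinitely differentiable near $0$.* Under (C3) this follows from Step 3. Under (C2) we obtain it by averaging (4.4) over $s$.

For $k\in N$ the angle $\angle(i,j_k)$ converges, since $P_{j_kj_k}\ge P_{ij_k}^2$ stays away from zero. Let $N_0$ be the set of $k\in N$ for which the limit is $0$. It contains $0$, and by Lemma 4.2(ii) it has at most two members. Put

$$a=\max_{k\in N_0}|u_k|,\qquad N_1=\{k\in N_0:|u_k|=a\}.$$

The set $N_0\setminus N_1$ has at most one member, and that member has $u_k^2<a^2$. We can therefore choose a finite $J\subset N\setminus N_0$ such that $J'=N\setminus(J\cup N_1)$ satisfies

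$$\sum_{k\in J'}u_k^2=\lambda^2a^2\quad\text{with }0\le\lambda<1. \tag{4.6}$$

For $k\in J$, let $z^{(k)}=\ell_{j_k}-(P_{ij_k}/P_{ii})\ell_i$. This vector is admissible, is orthogonal to $\ell_i$, and has norm at most $1$. Its $j_k$th coordinate is $P_{j_kj_k}\sin^2\angle(i,j_k)$, which has a positive limit.

Take $z=\sum_{k\in J}c_kz^{(k)}$. For each $l\in J$, the limit $b_l$ is a non-zero linear function of $(c_k)$. Choose $(c_k)$ outside finitely many hyperplanes and with $\sum|c_k|\le1$, so that $b_l\neq0$ for all $l\in J$. For $k\in N_0$ we have $b_k=0$, because $|z_{j_k}|\le\sin\angle(i,j_k)$.

Put $r=a\tau/2$, and let $\chi$ be a $C^\infty$ probability density supported in $|s|\le(1-\lambda)r$. In (4.4), set $t=x/a$ and integrate against $\chi(s)$. The terms fall into three groups.

- Since $g$ is even, the terms with $k\in N_1$ add up to $|N_1|a^2g(x)$.
- The finitely many terms with $k\in J$ are convolutions with smooth kernels, since $b_k\ne0$. They are $C^\infty$ in $x$, and the term involving $\nu$ is constant.
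- The remaining terms have $k\in J'$.

It follows that $g=g_0+\mathcal Lg$ on $[-r,r]$, where $g_0$ is $C^\infty$ and

$$\mathcal Lh(x)=-\frac1{|N_1|a^2}\sum_{k\in J'}u_k^2\int h\Big(\frac{u_k}{a}x+sb_k\Big)\chi(s)\,\mathrm ds .$$

By (4.6), $|u_k|\le\lambda a$ for $k\in J'$, so the arguments of $h$ stay in $[-r,r]$. For every $m\ge0$, the operator $\mathcal L$ has norm at most $\lambda^2$ on $C^m[-r,r]$, normed by $\max_{l\le m}\|h^{(l)}\|_\infty$. The case $m=0$ gives $g=\sum_{l\ge0}\mathcal L^lg_0$. This series converges in every $C^m[-r,r]$, so $g$ is $C^\infty$ there.

*Step 6: under* (C1), (C2) *or* (C3), *$g$ vanishes near $0$.* Under (C1) we have $u_0>\frac12$, so

$$\sum_{k\ge1}u_k^2\le u_0-u_0^2<u_0^2.$$

In particular $|u_k|<u_0$ for $k\geq1$. By (4.5), the supremum of $|g|$ over $|x|\le u_0\tau/2$ is at most $(1-u_0)/u_0$ times itself. It is therefore zero.

Under (C2) or (C3), differentiate (4.5) $m$ times at zero to get $g^{(m)}(0)\sum_ku_k^{m+2}=0$. Thus the even derivatives vanish at zero, and the odd ones vanish by symmetry. Fix a small $t_0>0$. For every $m$,

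$$B_m=\sup_{0<|x|\le u^*t_0}|g(x)|/|x|^m<\infty .$$

Isolating in (4.5) the terms with $|u_k|=u^*$, which are equal to each other, gives

$$B_m\le B_m\sum_{k:|u_k|<u^*}(|u_k|/u^*)^{m+2}.$$

The sum tends to zero as $m\to\infty$, so $B_m=0$ for large $m$.

*Step 7: extension to the line.* By Step 6, $\phi_1=\phi_0$ near zero. This finishes the proof if $F_0$ is determined by its moments. Otherwise $\phi_0$ has no zeros. Suppose that the largest interval $[-T,T]$ on which $\phi_1=\phi_0$ is bounded.

Let $m$ be the number of $k$ with $|u_k|=u^*$. Choose $u'\in(0,u^*)$ larger than all the other $|u_k|$. By (4.2), for large $n$ all but the corresponding $m$ entries of $\ell_i$ have modulus at most $u'$.

Apply (4.3) with $z=t\ell_i$ and $0\le t<T/u'$. Apart from those $m$ entries, the two products have identical factors. The product of these factors is bounded away from zero, since $|\phi_0(x)|\ge\mathrm e^{-C_Tx^2}$ on $[-T,T]$. Hence

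$$\phi_1(tu^*)^m=\phi_0(tu^*)^m .$$

Here we used symmetry under (C2) and (C3), while under (C1) we have $m=1$ and $u^*=u_0$. On $[0,Tu^*/u')$ the continuous function $\phi_1/\phi_0$ thus takes values among the $m$th roots of unity, and so it equals $1$. By conjugation the same holds for negative arguments. This contradicts the choice of $T$. □

**Theorem 4.1.** *Let Assumptions A and B hold. Suppose that either $\kappa=0$ or Assumption C holds. Then, whatever the design matrices,*

$$\Pi(f\in\mathcal U\mid Y)\to1\quad\text{a.s.}$$

*for every weak neighbourhood $\mathcal U$ of $f_0$.*

**Proof.** The set $\mathcal C\setminus\mathcal U$ is testable, by Proposition 3.2 in the first case and by Propositions 3.1 and 4.1 in the second. Apply Theorem 2.1. □

**Remark 4.1.** When $\kappa<1$, (C3) covers every symmetric density with an exponential moment. By Jensen's inequality, a normal scale mixture with variance $\sigma^2$ has $\phi_0(t)\ge\mathrm e^{-\sigma^2t^2/2}$. Hence (C4) covers the Student densities with more than two degrees of freedom.

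## 5. Regression coefficients

We now consider a linear function $a_n^{\mathsf T}\beta$, such as one coordinate. We require that it have an unbiased linear estimator with variance $O(1/n)$, even after a small fraction of the observations is deleted.

**Assumption D.** *There are $\gamma,C>0$ such that, for large $n$ and every $S$ with $|S|\le\gamma n$, some $c_S\in\mathbb R^n$ vanishing on $S$ satisfies $X^{\mathsf T}c_S=a_n$ and $\|c_S\|^2\le C/n$.*

For one covariate, Amewou-Atisso *et al.* (2003) assume that positive fractions of its values lie above $\varepsilon_0$ and below $-\varepsilon_0$. This implies Assumption D for both intercept and slope: use the line through the means of the undeleted observations in the two groups.

**Theorem 5.1.** *Let $\mathcal C=\mathcal S$ and $\kappa<1$, and let $f_0$ have finite variance. Under Assumptions A, B and D, for every $\eta>0$,*

$$\Pi\{|a_n^{\mathsf T}(\beta-\beta_0)|>\eta\mid Y\}\to0\quad\text{a.s.}$$

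**Proof.** With $e=Y-X\beta$, we have for every $S$ with $|S|\le\gamma n$

$$a_n^{\mathsf T}(\beta-\beta_0)=c_S^{\mathsf T}\epsilon-c_S^{\mathsf T}e. \tag{5.1}$$

For the first term, write $\epsilon=\xi+\zeta$, where $\xi_i=\epsilon_iI\{|\epsilon_i|\le T_0\}$ and $T_0$ is so large that $C\,\mathrm E\zeta_1^2<\eta^2/16$. By the Cauchy–Schwarz inequality and the strong law, a.s. $\max_S|c_S^{\mathsf T}\zeta|\le\eta/4$ for large $n$. Hoeffding's inequality gives

$$\Pr(|c_S^{\mathsf T}\xi|>\eta/4)\le2\exp\{-n\eta^2/(32CT_0^2)\}.$$

Choose $0<\delta\le\min(\gamma,\frac12)$ with $H(\delta)<\eta^2/(64CT_0^2)$. By the Borel–Cantelli lemma, a.s. for large $n$,

$$\max_{|S|\le\delta n}|c_S^{\mathsf T}\epsilon|\le\eta/2. \tag{5.2}$$

For the second term, take $M$ from Lemma 3.2 and $T$ with $M/T^2\le\delta/2$. Put $S(e)=\{i:|e_i|>T\}$. Let $\mathcal W_n$ be the complement of

$$\{(f,e):|S(e)|\le\delta n\text{ and }|c_{S(e)}^{\mathsf T}e|\le\eta/2\}.$$

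We check (2.1) for the tests of Lemma 3.2. It is immediate when $\sigma_T^2(f)>M$. Otherwise $\Pr_f(|\epsilon_1|>T)\le\delta/2$, so $\Pr_f(|S(\epsilon)|>\delta n)\le\mathrm e^{-n\delta^2/2}$. Given the absolute values of the errors, their signs are independent and symmetric. When $|S(\epsilon)|\le\delta n$, the conditional probability that $|c_{S(\epsilon)}^{\mathsf T}\epsilon|>\eta/2$ is thus at most $2\exp\{-n\eta^2/(8CT^2)\}$.

Theorem 2.1, together with (5.1) and (5.2), gives the result. □

No condition on $\phi_0$ was used, so the theorem does not need $f_0$ to be identifiable.

## 6. Examples of inconsistency

In this section $\beta$ has the flat prior. Let $m_f$ be the density of $R$ on $V^\perp$ under $f$. The posterior for $f$ is then proportional to $m_f(R)\,\mathrm d\tilde\Pi(f)$; see (A.1).

Call $f_0\neq f_1$ *confounded* if $m_{f_0}=m_{f_1}$ almost everywhere. The prior giving mass $\frac12$ to each satisfies Assumption A and equals its own posterior, so consistency fails. Confounding persists when regressors are added.

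This obstruction applies to every method. Confounded error vectors can be coupled so that their difference lies in $V$. If $X\beta\sim N(0,s^2(I-P))$, the total variation distance between the two laws of $Y$ then tends to zero as $s\to\infty$. Hence no estimator is consistent at both densities uniformly in $\beta$.

The first three examples divide the observations into blocks of fixed size, each with its own coefficients. The boundedly many observations left over receive one regressor each.

Fix a $C^\infty$ characteristic function $\Lambda$ that is positive on $(-1,1)$ and zero elsewhere. A normalized convolution square of a smooth even bump will do. Its density $\lambda$ is symmetric and has all moments.

**Example 6.1 (any positive ratio).** Give each block of $k$ observations its own mean, so that $\kappa=1/k$. Put $\omega=k+1$ and

$$f_\pm(y)=\lambda(y)(1\pm\cos\omega y).$$

These are symmetric densities with all moments. Their characteristic functions are

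$$\phi_\pm(t)=\Lambda(t)\pm\tfrac12\{\Lambda(t-\omega)+\Lambda(t+\omega)\}.$$

The law of the residuals of a block is determined by $\prod_{j\le k}\phi_\pm(t_j)$ for $\sum t_j=0$. Expand this product. A non-zero term has $|t_j-n_j\omega|<1$ with $n_j\in\{0,\pm1\}$. Since $\omega>k$, this forces $\sum n_j=0$. The number of non-zero $n_j$ is then even, and the sign $\pm$ disappears. Thus $f_+$ and $f_-$ are confounded. Spectral gaps are used similarly for higher-order correlations by Jaming and Kolountzakis (2003).

**Example 6.2 (ratio $1/2$).** Give each pair of observations its own mean. As is well known, $\epsilon_1-\epsilon_2$ has the same law under $f_0(y)$ and $f_0(-y)$. Every asymmetric density with median zero is therefore confounded with its reflection.

**Example 6.3 (ratio $2/3$).** Give each block of three observations two regressors spanning the orthogonal complement of $(-c,1,-c)$. Two symmetric densities with $\phi_1=\phi_0\mathrm e^\psi$ are confounded if $\psi$ is real, is not identically zero, and satisfies

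$$\psi(t)+2\psi(ct)=0. \tag{6.1}$$

Given $m\ge2$, we construct such a pair with $m$ finite moments and $\phi_0>0$. Take an integer $l$ with $2l-1>m$, and put $a=2l+1$ and $c=2^{-1/a}$. For $0<\delta\le1$, the function

$$\psi(t)=\delta|t|^a\cos(\pi a\log_2|t|)$$

satisfies (6.1). Let $\phi_A$ be the characteristic function of the density proportional to $(1+y^2)^{-l}$. It is $\mathrm e^{-|t|}$ times a polynomial in $|t|$ with positive coefficients. Let

$$\phi_B(t)=\sum_{k\ge1}\pi_k\Lambda(t/k),$$

with probabilities $\pi_k\propto\exp(-3k^a)$. This characteristic function is positive and $C^\infty$. It and each of its derivatives are $O(\exp(-3|t|^a))$.

Put $\phi_0=\phi_A\phi_B$. The corresponding density has $m$ finite moments. Being a convolution, it satisfies $f_0(y)\ge c_1(1+y^2)^{-l}$ for some $c_1>0$.

For $t\neq0$ and $0\le j\le2l$, the function $\zeta=\phi_0(\mathrm e^\psi-1)$ obeys

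$$|\zeta^{(j)}(t)|\le C\delta\min(1,|t|)\exp(-|t|^a),$$

with $C$ independent of $\delta$. Hence $\zeta\in C^{2l}(\mathbb R)$. Integration by parts shows that its inverse Fourier transform $h$, which is real and even, satisfies $|h(y)|\le C'\delta(1+y^2)^{-l}$. Also $\int h=\zeta(0)=0$. For small $\delta$, $f_1=f_0+h$ is therefore a symmetric density with characteristic function $\phi_0\mathrm e^\psi$.

The same phenomenon occurs for Cauchy errors with $c=\frac12$, that is, when a separate straight line is fitted to each three equally spaced points. Multiply the Cauchy Lévy density $1/(\pi y^2)$ by $1+\frac12\cos(\pi\log_2|y|)$. This defines a different symmetric infinitely divisible law, which has a density because $\phi_1(t)\le\mathrm e^{-|t|/2}$. Here

$$\psi(t)=\frac1{2\pi}\int(\cos ty-1)\,y^{-2}\cos(\pi\log_2|y|)\,\mathrm dy,$$

and the substitution $y\mapsto2y$ gives (6.1).

**Example 6.4 (ratio $1$).** Let $f_0$ be standard normal, and let $p_n<n$ be any sequence with $\kappa=1$. Put $q=n-p$, and work along a subsequence on which $b=\lfloor n/q\rfloor\to\infty$. Let $V^\perp$ be spanned by the indicators of $q$ disjoint blocks of size $b$. Then $R$ is equivalent to the $q$ block sums divided by $\sqrt b$. Write $\mathrm{LR}_n(f)=m_f(R)/m_{f_0}(R)$.

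Let $f_1$ be the density of $(s+Z)/\sqrt2$, where $s$ is a random sign and $Z$ is an independent standard normal variable. The density of a standardized block sum under $f_1$ converges pointwise to $f_0$. It is at most $\pi^{-1/2}$ and, by Jensen's inequality, at least $\pi^{-1/2}\mathrm e^{-y^2-1/2}$. Dominated convergence gives $\mathrm E_{f_0}|\log\mathrm{LR}_n(f_1)|=o(q)$.

Let $g_k$ be the $N(0,1+1/k)$ density. Then $\mathrm E_{f_0}\mathrm{LR}_n(g_k)^{1/2}=\mathrm e^{-c_kq}$ with $c_k>0$. For each $k$, the ratio $\mathrm{LR}_n(g_k)/\mathrm{LR}_n(f_1)$ is therefore bounded in probability. Choose $0<\pi_k\le2^{-k}$ such that, throughout the subsequence,

$$\Pr\nolimits_{f_0}\{\pi_k\mathrm{LR}_n(g_k)>2^{-k}\mathrm{LR}_n(f_1)\}\le2^{-k-1}.$$

The prior proportional to $\delta_{f_1}+\sum_{k\ge1}\pi_k\delta_{g_k}$ satisfies Assumption A. Yet for each $n$ in the subsequence, with probability at least $\frac12$, the posterior mass of $f_1$ is at least $\frac12$.

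For normal errors, $\kappa<1$ is thus necessary and sufficient for Assumption A to guarantee consistency under every design.

## 7. Particular priors and stochastic regressors

Assumption A is the condition used for directly observed errors, so known results on Kullback–Leibler support apply unchanged.

Consider a Polya tree on $\mathbb R^+$ built on the dyadic quantiles of a positive continuous density $\alpha$, with all parameters at level $m$ equal to $r_m$. Suppose that $\sum r_m^{-1/2}<\infty$. Its symmetrization satisfies Assumption A at each symmetric $f_0$ with $K(f_0,\frac12\alpha(|\cdot|))<\infty$ (Ghosal *et al.* 1999a, Theorem 3.1).

A Dirichlet location mixture of normals, with base measure and bandwidth prior of full support, satisfies Assumption A at each normal location mixture with a compactly supported mixing distribution (Ghosal *et al.* 1999b). For symmetric $f_0$ this remains true after symmetrization, by convexity of $K$. In particular, both priors are consistent at normal errors for every design with $\kappa<1$, provided in the first case that the stated divergence is finite.

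If the matrices $X_n$ are random and independent of the errors, our theorems apply conditionally on them. For example, let the entries be i.i.d. standard normal, let $\kappa<1$, and let $a_n$ be a coordinate vector. The least possible $\|c_S\|^2$ is the reciprocal of a $\chi^2$ variable with $n-|S|-p+1$ degrees of freedom. Since $\Pr(\chi_k^2\le k/2)\le\mathrm e^{-k/16}$, a union bound shows that Assumption D holds a.s. for small $\gamma$.

## Appendix

**Proof of Theorem 2.1.** Write $f^n(e)=\prod_if(e_i)$. The density of $R$ on $V^\perp$ is

$$m_f(r)=\int_{r+V}f^n(e)\,\mathrm de. \tag{A.1}$$

The map $\beta\mapsto e=Y-X\beta$ carries Lebesgue measure to a multiple of Lebesgue measure on $R+V$. The posterior probability in question is therefore $I_{1n}/I_{2n}$, where

$$I_{1n}=\frac1{m_{f_0}(R)}\int\!\!\int_{R+V}I\{(f,e)\in\mathcal W_n\}f^n(e)\,w_n(\beta(e))\,\mathrm de\,\mathrm d\tilde\Pi(f),$$

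and $I_{2n}$ is the same expression without the indicator.

Use $w_n\le1$ and the invariance of $\Phi_n$, and integrate over $R$. This gives $\mathrm E_{f_0}I_{2n}\le1$ and $\mathrm E_{f_0}(1-\Phi_n)I_{1n}\le\mathrm e^{-cn}$. Thus $I_{2n}$ is finite, and by the Borel–Cantelli lemma

$$\Phi_n\to0,\qquad\mathrm e^{cn/2}(1-\Phi_n)I_{1n}\to0\quad\text{a.s.} \tag{A.2}$$

Put $\delta=c/6$ and

$$G_n=\Big\{e:\|e\|\le L_n,\ \int f^n(e)\,\mathrm d\tilde\Pi(f)\ge\mathrm e^{-n\delta}f_0^n(e)\Big\}.$$

If $K(f_0,f)<\delta$, the strong law gives $\mathrm e^{n\delta}f^n(\epsilon)/f_0^n(\epsilon)\to\infty$ a.s. By Assumptions A and B, Fubini's theorem and Fatou's lemma, a.s. $\epsilon\in G_n$ for large $n$.

Let $\pi_n(R)=m_{f_0}(R)^{-1}\int_{(R+V)\cap G_n}f_0^n(e)\,\mathrm de$. This is the conditional probability of $G_n$ given $R$, so

$$\Pr\nolimits_{f_0}\{\epsilon\in G_n,\ \pi_n(R)<\mathrm e^{-n\delta}\}\le\mathrm e^{-n\delta}.$$

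Hence a.s. $\pi_n(R)\ge\mathrm e^{-n\delta}$ for large $n$.

When $\epsilon$ and $e$ both lie in $G_n$, we have $\|X(\beta(e)-\beta_0)\|=\|\epsilon-e\|\le2L_n$. By Assumption B, $w_n(\beta(e))\ge\mathrm e^{-n\delta}$ for large $n$. Restricting the integral to $G_n$ now gives $I_{2n}\ge\mathrm e^{-3n\delta}=\mathrm e^{-cn/2}$.

Since $I_{1n}/I_{2n}\le\Phi_n+(1-\Phi_n)I_{1n}/I_{2n}$, the theorem follows from (A.2). □

**Proof of Proposition 3.2.** Let $\mathbb F_e$ be the empirical distribution function of the coordinates of $e$, and put

$$Z_F(e)=\sup_{v\in V}\|\mathbb F_{e+v}-F*\mathbb F_v\|_\infty .$$

The sets $\{(i,y):y+v_i\le t\}$, for $v\in V$ and $t\in\mathbb R$, form a class of Vapnik–Chervonenkis dimension at most $p+2$. Symmetrization and the entropy bound for such classes apply to the independent points $(i,\epsilon_i)$ (van der Vaart and Wellner 1996, Chapters 2.2, 2.3 and 2.6). They give $\mathrm E_FZ_F\le C\sqrt{(p+2)/n}$ with a universal $C$. By (3.2), for each $\eta>0$ the probability $\Pr_F(Z_F>\eta)$ is exponentially small, uniformly in $F$.

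Accept on the invariant set $\{Z_{F_0}\le\eta\}+V$, which is analytic and hence universally measurable. The type I error is exponentially small.

Suppose the test accepts and $Z_F(\epsilon)\le\eta$. Then $Z_{F_0}(\epsilon+v)\le\eta$ for some $v\in V$. With $G=\mathbb F_v$ and its reflection $\check G$, we obtain

$$\|F*G-F_0\|_\infty\le2\eta,\qquad\|F_0*\check G-F\|_\infty\le2\eta. \tag{A.3}$$

It suffices to show that, for small $\eta$, no $F\in\mathcal C\setminus\mathcal U$ satisfies (A.3) with any distribution $G$.

Suppose that $F^{(k)}\in\mathcal C$ and $G_k$ satisfy (A.3) with $\eta_k\to0$. Then $F_0*G_k*\check G_k\to F_0$. The characteristic function of $G_k*\check G_k$ thus tends to $1$ near zero, so $G_k*\check G_k\to\delta_0$. If $a_k$ is a median of $G_k$, the symmetrization inequality used in Lemma 3.1 gives $G_k*\delta_{-a_k}\to\delta_0$. Hence $F^{(k)}*\delta_{a_k}\to F_0$ by (A.3).

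The $a_k$ are medians of this convergent sequence, so they are bounded. Each limit point is a median of $F_0$, and is a centre of symmetry of $F_0$ when $\mathcal C=\mathcal S$. Therefore $a_k\to0$ and $F^{(k)}\to F_0$, so that $F^{(k)}\in\mathcal U$ for large $k$. □
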